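# Lower and Upper Iteration Bounds for Interior Point Updates in Online Label Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract**

The most aggressive label ranking update of Shalev-Shwartz and Singer solves a separable convex problem over $k$ labels by an interior point procedure, for which they quote $O(\sqrt k)$ iterations. We study how far this count can be reduced. For the squared norm we show that the right exponent is $1/3$. An adaptive version of the procedure reduces the duality gap by any constant factor in $O(k^{1/3})$ iterations. Conversely, a tenfold reduction from a central point can require $\Omega(k^{1/3})$ iterations of every primal-dual Newton method whose gap and centering targets stay within a constant multiple of their initial scale. This lower bound does not confine the iterates to a neighborhood of the central path. It extends to the relative entropy with binary instances, and to quadratic programs with M-matrices, where it answers a question of Vladu for this class of methods and for path-following methods with bounded steps. Finally, for the relative entropy with a real-valued instance and a large trade-off parameter, we show that the original procedure can need $\Omega(\sqrt k)$ iterations.

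## 1 Introduction and Problem Setting

An online label ranker orders $k$ labels for each incoming instance, is told which labels are relevant, and then revises its weights. Shalev-Shwartz and Singer [6] derived three updates for this task by ascending a dual objective. Update III, which optimizes over all the dual variables of the current example, made the fewest mistakes in their experiments. They compute it with a primal-dual interior point algorithm (PDIP) whose iterations take $O(k)$ time. Appealing to general evidence on interior point methods, they put the number of iterations at $O(\sqrt k)$, although they never observed more than 15. The problem has a separable objective and only two equality constraints, so one may hope that a polylogarithmic number always suffices. We show that this hope fails, even with a single relevant label.

Several lower bounds for interior point methods are known. Sonnevend, Stoer and Zhao [7] related the number of iterations to a curvature integral along the central path. Todd and Ye [8] gave linear programs with $n$ variables on which long-step methods, confined to a wide neighborhood of the path, need $\Omega(n^{1/3})$ iterations to gain a constant factor. Deza, Nematollahi and Terlaky [3] steered the path with repeated constraints, an idea that we borrow. Allamigeon, Gaubert and Vandame [1] proved exponential bounds at very high accuracy. None of these programs has the form of a label ranking update. In the other direction, Vladu [9] proved that $O(n^{1/3})$ iterations gain a constant factor when a quadratic with an M-matrix is minimized over the nonnegative orthant. He asked whether a matching lower bound holds for reasonable methods.

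Our lower bound rests on a single inequality between consecutive iterates. It allows arbitrary step sizes in $(0,1]$ and a different centering target for each coordinate, and it applies to Vladu's problem as well as to update III. Our upper bound does not follow from [9], since eliminating the primal variables from update III gives a Hessian with positive off-diagonal entries.

The bounds are asymptotic in $k$, and they match for a constant-factor reduction of the gap. We do not claim that the dependence on the final accuracy is tight, and we prove no upper bound for the entropy. The lower bounds concern the interior point approach only. For the squared norm a direct algorithm is available [5].

We now describe the problem formally. Fix a trial with instance $\mathbf x$, and let $Y_1$ and $Y_2$ be the nonempty sets of relevant and irrelevant labels. Let $G$ be the Fenchel conjugate of the complexity function. Thus $G(\boldsymbol\theta)=\frac12\|\boldsymbol\theta\|^2$ for the squared norm and, up to a constant, $G(\boldsymbol\theta)=\log\sum_l e^{\theta_l}$ for the entropy. Given the current vectors $\boldsymbol\theta_1,\dots,\boldsymbol\theta_k$ and a margin $\gamma>0$, define
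$$f_y(\alpha)=G(\boldsymbol\theta_y+\alpha\mathbf x)-\gamma\alpha\quad(y\in Y_1),\qquad f_y(\alpha)=G(\boldsymbol\theta_y-\alpha\mathbf x)\quad(y\in Y_2).$$
After a change of signs and the addition of a slack variable $\alpha_0$, update III with trade-off parameter $C$ [6, Eq. (11)] is the following problem in $d=k+1$ variables:
$$\min_{\boldsymbol\alpha\ge\mathbf 0}\ \sum_{y=1}^k f_y(\alpha_y)\quad\text{s.t.}\quad\alpha_0+\sum_{y\in Y_j}\alpha_y=C\quad(j=1,2).\tag{1}$$

A *point* is a triple $(\boldsymbol\alpha,\boldsymbol\lambda,\boldsymbol\nu)$ in which $\boldsymbol\alpha,\boldsymbol\lambda\in\mathbb R^d$ are positive, $\boldsymbol\alpha$ is feasible, and $\boldsymbol\nu\in\mathbb R^2$. Its *products* are $p_y=\alpha_y\lambda_y$, its *gap* is $\eta=\sum_y p_y$, and its *residuals* are
$$e_0=-\nu_1-\nu_2-\lambda_0,\qquad e_y=f_y'(\alpha_y)-\nu_j-\lambda_y\quad(y\in Y_j).$$
The PDIP aims to drive $\eta$ to zero, and $\eta$ equals the duality gap when $\mathbf e=\mathbf 0$. The *central point* with parameter $\mu$ has $\mathbf e=\mathbf 0$ and all products equal to $\mu$.

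A *Newton step* with size $s\in(0,1]$ and targets $\tau_y$ moves to a point that satisfies $e_0^+=(1-s)e_0$ and
$$\alpha_y^+\lambda_y+\alpha_y\lambda_y^+=(2-s)p_y+s\tau_y\qquad(0\le y\le k),\tag{2}$$
$$\lambda_y^++\nu_j^+=(1-s)(\lambda_y+\nu_j)+sf_y'(\alpha_y)+f_y''(\alpha_y)(\alpha_y^+-\alpha_y)\qquad(y\in Y_j).\tag{3}$$
The PDIP of [6] uses the common target $\tau=0.1\,\eta/d$ and the backtracking search of [2, Sec. 11.7]. For a fixed $\beta\in(0,\frac12)$, this search accepts a step only if
$$\|(\mathbf e^+,\mathbf p^+-\tau\mathbf 1)\|\le(1-\beta s)\,\|(\mathbf e,\mathbf p-\tau\mathbf 1)\|.\tag{4}$$
Unmarked norms are Euclidean, products and ratios of vectors are taken coordinatewise, and $[J]=\{1,\dots,J\}$.

## 2 Lower Bounds by Threshold Crossing

We first specify the methods to which the $k^{1/3}$ bound applies. Call a point *$\mu$-balanced* if $\mathbf e=\mathbf 0$ and all its products lie in $[\mu/2,\mu]$. The central point is one example. For a constant $K\ge2$, a sequence of points is a *$K$-admissible run at level $\mu$* if it starts at a $\mu$-balanced point, its gap never exceeds $Kd\mu$, and each step satisfies
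$$\alpha_y^+\lambda_y+\alpha_y\lambda_y^+\le2\max\{p_y,K\mu\}\qquad\text{for all }y.\tag{5}$$
Eq. (5) holds for each of the following kinds of step.

- Any Newton step with all $\tau_y\le K\mu$, by Eq. (2).
- Any step, however computed, at whose midpoint all products are at most $K\mu/2$. The left-hand side of Eq. (5) is at most four times the midpoint product.
- Any move between central points with parameters at most $\mu$ that changes each $\alpha_y$, or each $\lambda_y$, by a factor in $[\frac12,2]$.

The definition does not cover methods that give selected coordinates targets much larger than $\mu$. The next lemma shows that it covers the PDIP, with $K=2$.

**Lemma 1** *If the PDIP starts at a $\mu$-balanced point, then $\eta\le2d\mu$ and $\|\mathbf e\|\le\sqrt d\,\mu$ at all iterates. Moreover, its step sizes and targets satisfy $\sum_i s_i\tau_i\le\mu/\beta$.*

**Proof** Let $\bar p=\eta/d$, $E=\|\mathbf e\|^2+\|\mathbf p-\bar p\mathbf 1\|^2$ and $W=E+0.9\,d\bar p^2$. Initially $W\le d\mu^2$. The squared norms on the right and left of Eq. (4) are $R=E+0.81\,d\bar p^2\ge0.9W$ and $R'=E^++d(\bar p^+-0.1\bar p)^2$. The identity
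$$(\bar p^+-0.1\bar p)^2-0.81\bar p^2=0.9\big((\bar p^+)^2-\bar p^2\big)+0.1(\bar p^+-\bar p)^2$$
gives $W^+-W\le R'-R\le-0.9\beta sW$. Thus $W\le d\mu^2$ throughout, which implies the first two claims. Also $\sqrt W-\sqrt{W^+}\ge0.45\beta s\sqrt W$ and $\tau\le0.11\sqrt{W/d}$. Summing over the steps gives the last claim. ■

In our examples one multiplier acts as a threshold $h$ that must pass $J$ equally spaced label scores. A step can carry $h$ far across a score only if the product of that label is large. In a narrow neighborhood of the central path this cannot happen. Without a neighborhood, a method can inflate products by moving $h$ back and forth. The following lemma will show that such inflation does not pay.

Given reals $h_0,\dots,h_N$, let $B_i=|h_{i+1}-h_i|$. We say that step $i$ *clears $r$ by $D$* if $r$ lies between $h_i$ and $h_{i+1}$, at distance at least $D$ from both.

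**Lemma 2** *Let $L\ge1$ and $\zeta=1/(600L^2)$. Assume that $h_0\le J/3$, $h_N\ge2J/3$, and $B_i\le LJ$ for all $i$. Assume also that whenever a step clears $r\in[J]$ by $D\ge1$, some $l<N$ satisfies*
$$|h_l-r|<\tfrac12\qquad\text{or}\qquad|h_l-r|\le\zeta B_l/D.$$
*Then $N\ge J/(600L)$.*

The proof, a covering argument of Vitali type, is given in Appendix A. We apply it to a system with $n$ coordinates. For a small constant $c=c(K)$, set
$$J=\lfloor cn^{1/3}\rfloor,\qquad C=2J^2,\qquad\mu=10J^3/n.\tag{6}$$
The coordinates $r\in[J]$ are called *light* and have $a_r=r$. The others are *heavy* and have $a_y=2J$.

**Lemma 3** *For every $K\ge2$ there is $c\in(0,1)$ such that the following holds for all large $n$. Let $(\boldsymbol\alpha^i,\boldsymbol\lambda^i,h_i)$, $0\le i\le N$, consist of two positive vectors in $\mathbb R^n$ and a real number. Assume that the initial products lie in $[\mu/2,\mu]$, that the products always sum to at most $Kn\mu$, and that Eq. (5) holds. Assume also that at every iterate:*

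*(a) $|\lambda_y-\alpha_y-a_y+h|\le\frac14$ for all $y$, except that one heavy coordinate need only satisfy $\lambda_y-\alpha_y-a_y+h\ge-\frac14$;*

*(b) $\sum_y\alpha_y$ equals $C$ or $C-h$.*

*If the final products sum to at most $n\mu/8$, then $N\ge J/(600(5K+3))$.*

**Proof** We verify the hypotheses of Lemma 2 with $L=5K+3$. Choose $c$ so small that $\epsilon=K\mu$ is at most $\zeta/64$.

Suppose that $h\ge0$ at some iterate. By (b), a non-exceptional heavy coordinate has $\alpha_y\le C/(n-J-1)\le\frac14$. By (a), $0<\lambda_y\le2J+\frac12-h$. Hence $h\le3J$ and $p_y\le(0.4+o(1))\mu$. The second inequality shows that $h_0<0$.

Next, (a) gives
$$\sum_y p_y\ge\sum_y\alpha_y\big(\alpha_y+a_y-h-\tfrac14\big).$$
If $h\le0$, the right-hand side is at least $C|h|$, so $h\ge-5KJ$. Thus $B_i\le LJ$. If $h\le2J/3$, each heavy term is at least $1.3J\alpha_y$. Since $\alpha^2\ge2J\alpha-J^2$, each light term is at least $1.3J\alpha_y-J^2$. The sum is then at least $1.3J(C-J)-J^3>n\mu/8$. Therefore $h_N>2J/3$.

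Now let step $i$ clear $r\in[J]$ by $D\ge1$, and omit the subscript $r$. If the step is upward, (a) gives $\lambda^i,\alpha^{i+1}\ge D/2$. If it is downward, then $\alpha^i,\lambda^{i+1}\ge D/2$. In both cases Eq. (5) yields $p^i\ge D^2/8>\epsilon$.

Let $l<i$ be the last index with $p^l\le\epsilon$. A product larger than $\epsilon$ cannot increase, because Eq. (5) and the AM–GM inequality give $\sqrt{p^+p}\le p$. Hence $p^{l+1}\ge D^2/8$.

Suppose that $z=|h_l-r|\ge\frac12$. By (a), one of $\alpha^l,\lambda^l$ is at least $z/2$. By Eq. (5), one of $\alpha^{l+1},\lambda^{l+1}$ is then at most $4\epsilon/z\le\frac14$. By (a), the other is at most $z+B_l+\frac12\le2z+B_l$. Thus
$$D^2/8\le p^{l+1}\le8\epsilon+4\epsilon B_l/z.$$
Since $8\epsilon\le D^2/16$, we obtain $z\le64\epsilon B_l/D^2\le\zeta B_l/D$, as required. ■

## 3 Derived Lower Bounds

We now give four lower bounds. The first three follow from Lemma 3, and their implied constants depend only on $K$. The fourth is larger but is specific to the PDIP.

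**Bound I: the squared norm** Here each $f_y$ is quadratic, so Newton steps preserve the condition $\mathbf e=\mathbf 0$.

**Theorem 1** *Let $K\ge2$, let $k$ be large, and let $\gamma=C>0$. With the squared norm, there are a trial with one relevant label and a level $\mu$ such that every $K$-admissible run with zero residuals needs $\Omega(k^{1/3})$ steps to reach $\eta\le d\mu/10$. This trial occurs in a run of update III from zero weights, after at most $k^{1/3}$ earlier trials.*

**Proof** Use Eq. (6) with $n=k$. Multiplying $\gamma$, $C$ and the weights by a common factor merely rescales the problem, so we may take $\gamma=C=2J^2$. Let $Y_1=\{k\}$ and $\|\mathbf x\|=1$. Let the scores $\rho_y=\langle\boldsymbol\theta_y,\mathbf x\rangle$ be
$$\rho_r=2J-r\quad(r\in[J]),\qquad\rho_y=0\quad(y>J).\tag{7}$$
Put $h=\nu_2+2J$. Zero residuals give $\lambda_y=\alpha_y+a_y-h$ for $1\le y<k$. They also give $\lambda_k=\alpha_k-C-\nu_1=-\alpha_0-\nu_1$, and hence
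$$\lambda_0=\lambda_k+\alpha_0+2J-h\ge\alpha_0+2J-h.$$
Moreover $\sum_{y=0}^{k-1}\alpha_y=C$. Apply Lemma 3 to the coordinates $0,\dots,k-1$, with $2K$ in place of $K$ and with $0$ as the exceptional coordinate. Since $d\mu/10\le k\mu/8$, the bound follows.

To reach this trial, present orthonormal instances $\mathbf u_1,\dots,\mathbf u_J$ with relevant labels $1,\dots,J$. Update III leaves the $\mathbf u_r$-component of $\boldsymbol\theta_r$ larger by $C$ than that of every other label. The vector $\sum_r(\rho_r/C)\mathbf u_r$ has norm at most one. Completing it to a unit vector in a new direction produces the scores of Eq. (7), up to a common shift that only translates $\boldsymbol\nu$. ■

**Bound II: the entropy with binary instances** This is the entropic setting of the experiments in [6]. In both entropic bounds we choose the vectors $\boldsymbol\theta_y$ directly, without exhibiting earlier trials that produce them.

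Newton steps now create residuals, which we control as follows. Consider a run of Newton steps that starts with $\mathbf e=\mathbf 0$, and let $g$ be an affine function. Suppose that $|f_y'-g|\le\xi$ and $|f_y''-g'|\le\xi$ at $\alpha_y^0$ and at all iterates before the $i$th. Then
$$|\lambda_y^i+\nu_j^i-g(\alpha_y^i)|\le\xi(1+iC).\tag{8}$$
Indeed, by Eq. (3) a step replaces this error by a convex combination of itself and $f_y'(\alpha_y)-g(\alpha_y)$, plus the term $(f_y''(\alpha_y)-g')(\alpha_y^+-\alpha_y)$.

**Theorem 2** *Let $K\ge2$ and let $k$ be large. With the entropy, the instance $\mathbf x=(1,0)$ and one relevant label, there are weights and parameters $\gamma,C,\mu$ such that every $K$-admissible run of Newton steps needs $\Omega(k^{1/3})$ steps to reach $\eta\le d\mu/10$.*

**Proof** Take $J$ and $\boldsymbol\rho$ from the previous proof. For a small $\delta>0$, set $\boldsymbol\theta_y=(\delta\rho_y,0)$, $C=2J^2\delta$ and $\gamma=C/4$. Measure $\boldsymbol\alpha$ in units of $\delta$. Measure $\boldsymbol\lambda$, $\nu_1-\frac12$ and $\nu_2+\frac12$ in units of $\delta/4$. This change of variables preserves Eqs. (2), (3) and (5).

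Recall that $1/(1+e^{-t})=\frac12+\frac t4+O(t^3)$. As $\delta\to0$, the rescaled $f_y'$ and $f_y''$ therefore converge uniformly on $[0,2J^2]$ to those of Theorem 1. For small $\delta$, Eq. (8) shows that condition (a) holds during the first $J$ steps of every run. Longer runs already satisfy the claim, and Lemma 3 applies to the others as before. ■

**Bound III: M-matrices** A symmetric M-matrix is a positive definite matrix with nonpositive off-diagonal entries. For the problem $\min_{\boldsymbol\lambda\ge\mathbf 0}\frac12\boldsymbol\lambda^\top A\boldsymbol\lambda-\mathbf b^\top\boldsymbol\lambda$, a point is a positive $\boldsymbol\lambda$ whose multiplier $\boldsymbol\alpha=A\boldsymbol\lambda-\mathbf b$ is positive. Admissible runs are defined as before.

**Theorem 3** *Let $K\ge2$, let $n$ be large, and let $A$ be the M-matrix $I-\mathbf 1\mathbf 1^\top/(n+1)$. There are $\mathbf b$ and $\mu$ such that every $K$-admissible run needs $\Omega(n^{1/3})$ steps to reach $\eta\le n\mu/10$.*

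**Proof** Use Eq. (6). Let $\bar a=(C+\sum_ya_y)/(n+1)$ and $\mathbf b=\mathbf a-\bar a\mathbf 1$, and put $h=\bar a-\sum_y\lambda_y/(n+1)$. Then $\boldsymbol\alpha=\boldsymbol\lambda-\mathbf a+h\mathbf 1$ and $\sum_y\alpha_y=C-h$, so Lemma 3 applies. ■

The method of [9] moves between central points by steps of small relative size, which is the third kind of step listed in Sec. 2. Its bound of $O(n^{1/3})$ iterations per constant factor is thus optimal among admissible methods.

**Bound IV: the entropy with real-valued instances** In the examples above, a light label keeps absorbing mass after the threshold has passed it. The light labels absorb about $J^2$ in total, and pushing this mass over a distance $J$ takes about $J^3$ heavy labels. With a real-valued instance, the entropy can stop each light label from absorbing more than a constant amount. About $J^2$ heavy labels then suffice.

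**Theorem 4** *Fix $\gamma>0$ and $\beta\in(0,\frac12)$, and let $k$ be large. With the entropy and one relevant label, there are weights, an instance $\mathbf x\in[0,1]^3$, a large $C$ and a level $\mu$ such that the PDIP needs $\Omega(\sqrt k)$ iterations to reach $\eta\le d\mu/10$ from any $\mu$-balanced point. The implied constant depends only on $\beta$.*

The proof is given in Appendix B. In summary, the $O(k\sqrt k)$ running time quoted in [6] cannot be lowered for the procedure as stated and in the generality stated.

## 4 An Efficient Implementation

We now show that a different choice of the contraction constant attains the bound of Theorem 1. Throughout this section the complexity function is the squared norm and $\mathbf x\ne\mathbf 0$. Dividing the objective by $\|\mathbf x\|^2$, we may write $f_y'(\alpha)=\alpha+a_y$, where the $a_y$ are now arbitrary reals.

**The adaptive PDIP** Let $\mathcal N(\mu)$ be the set of points with $\mathbf e=\mathbf 0$ and $\|\mathbf p/\mu-\mathbf 1\|\le0.1$. From a point in $\mathcal N(\mu)$, call $u$ *safe* if the Newton step with $s=1$ and common target $(1-u)\mu$ lands in $\mathcal N((1-u)\mu)$. The algorithm finds the largest $u\le\frac12$ such that all of $[0,u]$ is safe. It takes the corresponding step and replaces $\mu$ by $(1-u)\mu$.

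The step is affine in $u$, so the norm condition is a quartic inequality. Positivity persists by continuity while this inequality holds. With the linear-time solver of [6], an iteration costs $O(k)$ operations and the solution of one quartic.

To initialize, set $\alpha_0=C/d$, and for $y\in Y_j$ set $\alpha_y=(C-\alpha_0)/|Y_j|$ and $\nu_j=-\mu/\alpha_y$. Zero residuals then give $p_0=\mu$ and $p_y=\mu+\alpha_y(\alpha_y+a_y)$. This point lies in $\mathcal N(\mu)$ whenever $\mu^2\ge100\sum_{y\ge1}\alpha_y^2(\alpha_y+a_y)^2$.

**Theorem 5** *For the squared norm, with any weights, relevant set, $\gamma$ and $C$, the adaptive PDIP goes from a point in $\mathcal N(\mu)$ to a point with $\eta\le\varepsilon d\mu$ in $O(k^{1/3}\log(2/\varepsilon))$ iterations, for every $\varepsilon\in(0,1)$.*

**Analysis** Let $\mathcal V$ be the $d$-dimensional space of directions $(\Delta\boldsymbol\alpha,\Delta\boldsymbol\lambda)$ that preserve the equality constraints and, for some $\Delta\boldsymbol\nu$, the condition $\mathbf e=\mathbf 0$. Every direction in $\mathcal V$ satisfies
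$$\langle\Delta\boldsymbol\alpha,\Delta\boldsymbol\lambda\rangle=\sum_{y\ge1}(\Delta\alpha_y)^2\ge0.\tag{9}$$
Writing $\mathbf g=\boldsymbol\lambda\Delta\boldsymbol\alpha+\boldsymbol\alpha\Delta\boldsymbol\lambda$ and expanding the square, we get
$$\sum_yp_y\big((\Delta\alpha_y/\alpha_y)^2+(\Delta\lambda_y/\lambda_y)^2\big)\le\sum_yg_y^2/p_y.\tag{10}$$
In particular, the Newton system is nonsingular and the central path is smooth.

We parameterize the path by $t=\ln\mu$ and denote derivatives in $t$ by dots. Let $\mathbf v=\dot{\boldsymbol\alpha}/\boldsymbol\alpha$, so that $\dot{\boldsymbol\lambda}/\boldsymbol\lambda=\mathbf 1-\mathbf v$, and define $\kappa=\|\mathbf v\|_4+\|\mathbf 1-\mathbf v\|_4\ge1$.

**Lemma 4** *The integral of $\kappa$ over the range of $t$ traversed by one iteration is at least $1/24$.*

**Lemma 5** *The integral of $\kappa$ over any interval of length $\ln2$ is $O(d^{1/3})$.*

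An iteration decreases $t$ by at most $\ln2$, and $\eta\le1.1d\mu$ on $\mathcal N(\mu)$. The two lemmas therefore imply Theorem 5. Lemma 4 follows the classical analyses of largest-step methods and curvature integrals [4, 7], and is proved in Appendix C. Lemma 5 uses the structure of label ranking and is proved in Appendix D.

Started at a central point, the adaptive PDIP is $2$-admissible. Theorems 1 and 5 together show that, for the squared norm, the best admissible method needs $\Theta(k^{1/3})$ iterations in the worst case to reduce the gap tenfold from such a point.

## A Proof of Lemma 2

**Proof** Let $I_i$ be the closed interval between $h_i$ and $h_{i+1}$, and let $\hat I_i$ extend it by $B_i/(6L)$ at each end. The $I_i$ cover $[J/3,2J/3]$, and hence so do those $\hat I_i$ that are maximal under inclusion. Among the latter choose a minimal subcover, with index set $\mathcal F$. No real number lies in three of its members, since one of the three would be contained in the union of the other two.

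Fix $i\in\mathcal F$. The interval $\hat I_i$ meets $[J/3,2J/3]$ and $B_i/(6L)\le J/6$, so $I_i$ meets $[J/6,5J/6]$. The length $b_i$ of $I_i\cap[0,J]$ therefore satisfies
$$b_i\ge\min\{B_i,J/6\}\ge B_i/(6L).$$
Let $n_i$ count the indices $l<N$ with $h_l\in I_i$. We claim that $n_i\ge b_i/8$. This is clear if $b_i\le8$, because $h_i\in I_i$.

Otherwise, the middle half of $I_i\cap[0,J]$ contains at least $b_i/4$ integers $r$, each cleared by $D=b_i/4$. Fix one, let $l$ be the index given by the hypothesis, and suppose that $|h_l-r|\ge\frac12$. Then $|h_l-r|\le\zeta B_l$ and $D\le2\zeta B_l$, so
$$|\hat I_i|\le2B_i\le48LD\le96L\zeta B_l.$$
All of $\hat I_i$ is thus within distance $97L\zeta B_l<B_l/(6L)$ of $h_l$. It is strictly contained in $\hat I_l$, which contradicts maximality. Hence each such $r$ has an iterate at distance less than $\frac12$. These iterates are distinct and lie in $I_i$, which proves the claim.

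Finally,
$$J/3\le\sum_{i\in\mathcal F}|\hat I_i|\le12L\sum_{i\in\mathcal F}b_i\le96L\sum_{i\in\mathcal F}n_i\le192LN.\qquad■$$

## B Proof of Theorem 4

**The instance** Let $J=\lfloor c\sqrt d\rfloor$, where $c=c(\beta)$ is so small that $20c^2\le\beta/600$. Let $\delta>0$ be sufficiently small in terms of $d$, and put $\Lambda=\ln(1/\delta)$. Take $\mathbf x=(1,1-\delta,0)$, $Y_1=\{k\}$ and $C=4J\Lambda$. Let $\boldsymbol\theta_y$ be the coordinatewise logarithm of
$$\Big(1-\frac y{3J},\ \frac y{3J},\ \delta^2\Big)\quad(y\in[J]),\qquad\Big(\frac13,\ \frac23,\ \delta^{4J+2}\Big)\quad(y>J).$$
Call the labels in $[J]$ light and the labels $J+1,\dots,k-1$ heavy.

From now on, measure $\boldsymbol\alpha$ in units of $\Lambda$. Measure $\boldsymbol\lambda$, $\nu_1-1$ and $\nu_2+1$ in units of $\ell=\delta/(3J)$, and write $h$ for the rescaled $\nu_2$. In these units $C=4J$, and we choose the level $\mu=20J^2/d$. Lemma 1, applied in the original units, gives
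$$\eta\le40J^2,\qquad|e_y|\le\sqrt d\,\Lambda\mu,\qquad\sum_is_i\tau_i\le1/600.\tag{11}$$

Let $V$ take the values $0,\delta,1$ on the three features. For $y<k$, the rescaled derivatives are $f_y'(\alpha)=\mathbb E[V]/\ell$ and $f_y''(\alpha)=\Lambda\operatorname{Var}(V)/\ell$, where the probabilities are proportional to $e^{\boldsymbol\theta_y+\Lambda\alpha V}$. For $y=k$ the sign of $\alpha$ is reversed and $f_k'=-(\mathbb E[V]+\gamma)/\ell$.

The third feature has probability $O(\delta^{3/2})$ for light labels with $\alpha\le\frac12$, and for the other labels on all of $[0,4J]$. On these ranges, as $\delta\to0$, we have uniformly $f_y''\to0$ and
$$f_r'\to r\ \text{ (light)},\qquad f_y'\to2J\ \text{ (heavy)},\qquad f_k'+\gamma/\ell\to-2J.$$
For a light label with $\alpha\ge2$, the third feature has probability at least $\frac13$, so $f_r'\ge J/\delta$.

We consider only iterates $i\le J$. Eq. (8), together with $e_0=0$ and $\lambda_k>0$, gives
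$$|\lambda_y-(2J-h)|\le\tfrac14\quad(y\text{ heavy}),\qquad\lambda_0\ge2J-h-\tfrac14.\tag{12}$$
For a light label $r$ it gives
$$|\lambda_r^i-(r-h_i)|\le\tfrac14,\tag{13}$$
provided that $\alpha_r\le\frac12$ initially and at all iterates before the $i$th.

**The range of the threshold** By Eq. (12), $h\le3J$. If a light label had $\alpha_r\ge2$, then $\lambda_r\ge J/\delta-3J-\sqrt d\,\Lambda\mu$, which contradicts $\eta\le40J^2$ for small $\delta$. The heavy labels and the slack therefore carry mass at least $2J$, and
$$\eta\ge2J\big(2J-h-\tfrac14\big).$$
It follows that $h\ge-19J$ always, and that $\eta>2J^2=d\mu/10$ whenever $h\le2J/3$.

Initially some heavy label has $\alpha_y\le4J/(d-J-2)$ and $p_y\ge\mu/2$. Its multiplier is at least $(2.5-o(1))J$, so $h_0\le0$.

**The speed of the threshold** Let $g_l=200Js_l\tau_l$ and $F_i=3i+\sum_{l<i}g_l$. By Eq. (11), $F_i\le2J/3$ for $i\le J/9$. It therefore suffices to prove that $h_i\le F_i$ for all $i\le J/9$.

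Assume this up to index $i$, where $i+1\le J/9$. Consider the light label $r=\lceil F_i+g_i+1\rceil\le F_{i+1}-1$. For every $l\le i$ we have $r-h_l\ge1+g_l$.

We show by a second induction that $\alpha_r^l\le\frac12$ for $l\le i$. For $l=0$, convexity gives $\lambda_r^0\ge f_r'(0)-h_0\ge\frac34$, so $\alpha_r^0\le4\mu/3$. Suppose that the bound holds before index $l$. Then Eq. (13) gives $\frac34+g_{l'}\le\lambda_r^{l'}\le21J$ for all $l'\le l$. For a step $l'<l$, put $q=\lambda_r^+/\lambda_r$. By Eq. (2),
$$p_r^+\le q(2-q)\,p_r+q\,s_{l'}\tau_{l'}.$$
If $q\le2$, this is at most $p_r+2s_{l'}\tau_{l'}$. If $q>2$, it is at most $21Js_{l'}\tau_{l'}/g_{l'}<\frac18$. Hence $p_r^l\le\frac18+\frac2{600}<\frac14$, and $\alpha_r^l\le\frac13$.

Eq. (13) therefore holds at index $i+1$. Since $\lambda_r^{i+1}>0$, we conclude that $h_{i+1}\le r+\frac14\le F_{i+1}$. ■

## C Proof of Lemma 4

**Proof** We first show that every $u\in[0,1/(20\kappa)]$ is safe. Let $(\boldsymbol\alpha^*,\boldsymbol\lambda^*)$ be the central point with parameter $\mu$. Put $\mathbf A=\boldsymbol\alpha/\boldsymbol\alpha^*$ and $\mathbf B=\boldsymbol\lambda/\boldsymbol\lambda^*$, so that $\|\mathbf{AB}-\mathbf 1\|\le0.1$. By Eq. (9),
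$$0\le\langle\mathbf A-\mathbf 1,\mathbf B-\mathbf 1\rangle=\|\sqrt{\mathbf{AB}}-\mathbf 1\|^2-\|\sqrt{\mathbf A}-\sqrt{\mathbf B}\|^2.$$
Thus $\|\sqrt{\mathbf A}-\sqrt{\mathbf B}\|\le0.1$. Each coordinate of $(\mathbf{AB})^{1/4}$ lies between those of $\sqrt{\mathbf A}$ and $\sqrt{\mathbf B}$, so $\|\sqrt{\mathbf A}-\mathbf 1\|\le0.2$ and $\|\mathbf A-\mathbf 1\|\le\frac12$. The same holds for $\mathbf B$.

Write the Newton step as $-u(\dot{\boldsymbol\alpha}^*,\dot{\boldsymbol\lambda}^*)$ plus a remainder in $\mathcal V$. For the remainder, the vector $\mathbf g$ of Eq. (10) is
$$\mu\big[\mathbf 1-\mathbf{AB}+u(\mathbf B-\mathbf 1)\mathbf v+u(\mathbf A-\mathbf 1)(\mathbf 1-\mathbf v)\big],$$
whose norm is at most $\mu(0.1+u\kappa/2)\le\mu/8$. Since $p_y\ge0.9\mu$, Eq. (10) shows that the whole step satisfies
$$\|\Delta\boldsymbol\alpha/\boldsymbol\alpha\|_4,\ \|\Delta\boldsymbol\lambda/\boldsymbol\lambda\|_4\le2u\kappa+0.14<\tfrac14.$$
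The new point is therefore positive. Its products are $(1-u)\mu\mathbf 1+\Delta\boldsymbol\alpha\Delta\boldsymbol\lambda$, and $\|\Delta\boldsymbol\alpha\Delta\boldsymbol\lambda\|\le1.1\mu/16\le0.1(1-u)\mu$. Hence $u$ is safe.

Next, the second derivative of the central path also lies in $\mathcal V$. By Eq. (9), the vectors $\ddot{\boldsymbol\alpha}/\boldsymbol\alpha=\mathbf v^2+\dot{\mathbf v}$ and $\ddot{\boldsymbol\lambda}/\boldsymbol\lambda=(\mathbf 1-\mathbf v)^2-\dot{\mathbf v}$ have a nonnegative inner product. Each is therefore no longer than their sum, whose norm is at most $\kappa^2$. It follows that $\|\dot{\mathbf v}\|\le2\kappa^2$, so $1/\kappa$ is $4$-Lipschitz in $t$.

An iteration that starts with $\kappa=\kappa_0$ decreases $t$ by at least $1/(20\kappa_0)$. Over the first stretch of this length $\kappa\ge\kappa_0/1.2$, which gives an integral of at least $1/24$. ■

## D Proof of Lemma 5

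Rescaling $C$ and the $a_y$ by a common factor translates $t$, so we may assume that $\mu\in[\frac12,1]$. All integrals below are over this range. For $y\in Y_j$ we have $\alpha_y-\lambda_y=\nu_j-a_y$ and $\alpha_y\lambda_y=\mu$. Define
$$w_y=\alpha_y+\lambda_y=\sqrt{(\nu_j-a_y)^2+4\mu}.$$
Then $w_y\ge1$, and $w_y$ is within a factor of two of $1+|\nu_j-a_y|$. Differentiating $\alpha_y-\lambda_y=\nu_j-a_y$ gives
$$v_y=(\dot\nu_j+\lambda_y)/w_y.\tag{14}$$
Put $m=C-\alpha_0$, $S_j=\sum_{y\in Y_j}\alpha_y/w_y$ and $P_j=\sum_{y\in Y_j}\mu/w_y$. Summing $\dot\alpha_y=\alpha_yv_y$ over $Y_j$ yields
$$\dot m=S_j\dot\nu_j+P_j\qquad(j=1,2).\tag{15}$$
We establish four properties of the path and then combine them.

**(i) Each $\alpha_y$, $\lambda_y$ and $w_y$ varies by a factor of at most $4d$.** For two central points in our range, Eq. (9) gives $\sum_y(\alpha_y\lambda_y'+\alpha_y'\lambda_y)\le2d$. The terms equal $\mu'\alpha_y/\alpha_y'$ and $\mu'\lambda_y/\lambda_y'$, and $\mu'\ge\frac12$.

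**(ii) If $R\ge1$ labels of $Y_j$ have $a_y\le\nu_j$, then $|\dot\nu_j|\le2\sqrt{d/R}$.** By Eq. (9),
$$\sum_{y\ge1}\dot\alpha_y^2=\mu\sum_yv_y(1-v_y)\le d/4.$$
Each of the $R$ labels has $\alpha_y\ge w_y/2$ and $\lambda_y\le1$, so Eq. (14) gives $|\dot\alpha_y|\ge(|\dot\nu_j|-1)/2$. Hence $|\dot\nu_j|\le1+\sqrt{d/R}$.

**(iii) $\dot\lambda_0>0$.** Otherwise $\alpha_0=\mu/\lambda_0$ has a positive derivative, so $\dot m<0$. Eq. (15) then makes both $\dot\nu_j$ negative, which contradicts $\lambda_0=-\nu_1-\nu_2$.

**(iv) For every unit interval $I$, $\int_{\{\nu_j\in I\}}|\dot\nu_j|\,dt=O(1)$.** By (iii), the times with $\lambda_0\ge1$ and those with $\lambda_0\le1$ form two intervals. On each of them the signed integral $\int_{\{\nu_j\in I\}}\dot\nu_j\,dt$ is at most one in absolute value. It therefore suffices to bound the movement inside $I$ in one direction.

Suppose first that $\lambda_0\ge1$. Then $\dot m\le\dot\lambda_0/\lambda_0^2$, and the right-hand side has integral at most one. At a time when some $y\in Y_j$ has $\alpha_y\ge\lambda_y$, we have $S_j\ge\frac12$, so $\dot\nu_j\le2\dot\lambda_0/\lambda_0^2$.

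At any other time $\alpha_y\le1$ for all $y\in Y_j$. By (iii), one of $\dot\nu_1,\dot\nu_2$ is negative. Since $\mu/w_y\le\alpha_y$, Eq. (15) gives $\dot m\le\max\{P_1,P_2\}\le m$. Hence
$$S_j\dot\nu_j\le m-P_j=\sum_{y\in Y_j}\alpha_y^2/w_y\le S_j.$$
The total upward movement is thus $O(1)$.

Suppose next that $\lambda_0\le1$, and by symmetry take $j=1$. With $S=S_1+S_2$ and $Q=P_2-P_1$, Eq. (15) gives
$$\dot\nu_1=Q/S-(S_2/S)\,\dot\lambda_0.$$
The absolute value of the last term has integral at most one. Compare two times in this interval at which $\nu_1\in I$. Both $\nu_1$ and $\nu_2$ differ by at most two, so $|w_y-w_y'|\le3$ and $w_y\le4w_y'$. Since $1/w_y^2\le2\alpha_y/w_y$, we get
$$|Q/\mu-Q'/\mu'|\le\sum_y\frac3{w_yw_y'}\le24S.$$
If $Q$ has the same sign at all such times, the movement against that sign is at most one. Otherwise each such time has a partner with $QQ'\le0$, so $|Q|\le24S$ at all of them. In both cases (iv) follows.

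**Summing over the labels** Let $z_y=|\dot\nu_j|/w_y$, so that $|v_y|\le1+z_y$ by Eq. (14). Summing (iv) over unit intervals gives
$$\int|\dot\nu_j|\,w_y^{-2}\,dt=O(1),\qquad\int z_y\,dt=O(\log d).\tag{16}$$
The second bound also uses (i), which confines $1+|\nu_j-a_y|$ to a range whose endpoints have ratio $O(d)$.

Sort $Y_j$ by increasing $a_y$. For $R=1,2,4,\dots$, let $\mathbf z_R$ collect the $z_y$ of ranks $R,\dots,2R-1$, and let $y^*$ be the label of rank $R$. While $\nu_j<a_{y^*}$, we have $\|\mathbf z_R\|_4\le R^{1/4}z_{y^*}$. These times contribute $O(R^{1/4}\log d)$ to $\int\|\mathbf z_R\|_4\,dt$.

On the set $T$ of remaining times, (ii) and Eq. (16) give
$$\int_T\|\mathbf z_R\|_q^q\,dt=O\big(R\,(d/R)^{(q-1)/2}\big)\qquad(q=2,4).$$
By Hölder's inequality and $\|\cdot\|_4\le\|\cdot\|_q$,
$$\int_T\|\mathbf z_R\|_4\,dt=O\big(\min\{(dR)^{1/4},\ d^{3/8}R^{-1/8}\}\big).$$
Both expressions equal $d^{1/3}$ at $R=d^{1/3}$, and their minimum decays geometrically on either side. The sum over all $R$ and both $j$ is therefore $O(d^{1/3}+d^{1/4}\log d)=O(d^{1/3})$.

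For the slack variable, (i) and (iii) give $\int|1-v_0|\,dt=\int\dot\lambda_0/\lambda_0\,dt\le\ln(4d)$. Since $\|\mathbf 1\|_4=d^{1/4}$, we conclude that $\int\kappa\,dt=O(d^{1/3})$. ■
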